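# Smooth Likelihood Heads Are as Costly as Exact Jacobians in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood flow maps such as F2D2 and SCALLOP avoid the Jacobian of a few-step generator by training a head of comparable size to predict the log-density. This presupposes that such a head exists. Hardness results for high-precision computation or black-box queries do not settle the matter, because a head is trained offline and needs only about one nat of accuracy. We show that, in the worst case, crude accuracy does not help a smooth head. We measure smoothness by a *bandwidth*, which is small for low-degree polynomials, Lipschitz functions and norm-bounded smooth networks.

First, take the worst case over flows and conditioning labels, with generator cost above a fixed polynomial in the matrix dimensions. Then size times bandwidth for a one-nat head has the same exponent as the cost of computing a full Jacobian exactly. Second, unless cliques of every fixed size can be counted by circuits of almost linear size, some near-identity flow-matching flows cost $\tilde O(S)$ to sample and invert, yet every head of size $S^{1+\gamma}$ and bandwidth $S^{o(1)}$ has root-mean-square error $S^{\Omega(1)}$ nats on their samples, for a constant $\gamma>0$. Third, for attention and message-passing networks with pair features, we prove a gap nearly linear in the dimension, with no smoothness or complexity assumption.

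## 1 Introduction

A Boltzmann generator must report the density of each sample, so that importance weights can correct it towards equilibrium (Noé et al., 2019). Flow maps have reduced sampling to a few network evaluations, which leaves the density as the main expense.

**Current Approaches and Limitations.** FALCON forms the Jacobian of the flow map, at about $d$ network passes in dimension $d$ (Rehman et al., 2026). Hutchinson's (1990) estimator uses one pass, but its variance can grow linearly in $d$. F2D2 (Ai et al., 2026), StAD (Jagwani et al., 2026) and SCALLOP (OuYang et al., 2026) instead distill the divergence into a learned head. OuYang et al. identify the population optimum of their loss and bound the likelihood error through the errors of the teacher and of the fitted head.

Such bounds yield a cheap method only if a small head can fit the target. For gradients, the analogous fact is the theorem of Baur and Strassen (1983). For likelihoods, the negative results we know of address other regimes. Martens et al. (2012) reduce matrix multiplication to the *exact* Hessian diagonal. Musco et al. (2018) reduce triangle detection to log-determinants at inverse-polynomial accuracy. Query lower bounds for trace estimation (Meyer et al., 2021) do not constrain a head built from the generator's weights.

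**Contributions.** We prove lower bounds that hold for any training objective and any amount of training.

- We give a reduction that recovers an entire matrix exactly from crude, smooth likelihood heads. One-nat likelihoods and exact Jacobians therefore have the same worst-case exponent, when heads are charged for size times bandwidth, must be accurate on every label, and the generator's cost dominates the linear algebra (Theorem 1).
- If counting cliques of some fixed size needs polynomially superlinear circuits, then smooth heads polynomially larger than the generator can still err by polynomially many nats. This happens on 99% of uniformly random labels, for flows close to the identity (Theorem 2).
- For networks whose tokens see only their own pair features, a generator can need $O(\log^2 d)$ published bits per token while every one-nat head needs $\Omega(d)$. This holds unconditionally (Theorem 3).

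## 2 Background

Self-normalized importance sampling weights a sample $x\sim p_1$ in proportion to $\pi(x)/p_1(x)$. A constant error in $\log p_1$ cancels, whereas a fluctuating error of $k$ nats distorts the weights by factors $e^{\pm k}$.

**Likelihood Flow Maps.** A velocity field $v_t$ carries $p_0$ to $p_1$, and its flow map $\Phi(\cdot,t,s)$ moves a point from time $t$ to time $s$. The total log-density change along a trajectory is
$$
\ell=\log p_1(x_1)-\log p_0(x_0)=-\int_0^1\nabla\cdot v_t(x_t)\,dt .
$$
A likelihood flow map estimates $\ell$ by summing network outputs over steps, and in SCALLOP also over coordinates. We call this total the *head* $h$.

**Cost Model.** Circuits are Boolean, with fan-in two and access to fair coins. Size counts gates, inputs and outputs. Circuits are non-uniform, so they may result from unlimited training.

All statements concern sequences of instances whose size $S$ tends to infinity. We use $\tilde O$ to hide powers of $\log S$, and *negligible* to mean $S^{-\omega(1)}$. A circuit computes a function if it is correct with probability at least $2/3$ on every input. Repetition makes the failure probability negligible.

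A *matrix family* $(M_c)$ consists of $N\times n$ matrices with fixed-point entries of $O(\log S)$ bits, indexed by labels $c$ from a set of bit strings. It has *cost* $S$ if $Nn\le S$ and a circuit of size at most $S$ computes $M_cy$ and $M_c^\top y'$ exactly from $c$ and $0/1$ vectors $y,y'$. Products with vectors of $O(\log S)$-bit entries then cost $\tilde O(S)$. Automatic differentiation presents a Jacobian through these two kinds of products. To *print* the family is to compute $c\mapsto M_c$, for which $n$ products suffice.

## 3 The Cost of Likelihood Distillation

We first define the flows and the heads, and then state the results. Proofs are in Appendix A.

### 3.1 Harmonic Flows Are Cheap to Sample

**Definition 1 (Harmonic Flow).** Take a family $(B_c)$ of $N\times\rho$ matrices and an integer $r\ge1$. A state is $x=(c,W,y)$, where $W\in\mathbb R^{N\times\rho}$ is standard Gaussian and $y\in\mathbb R^d$ with $d=\rho r$. Set
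$$
A=\tfrac12\,(W^\top B_c+B_c^\top W)\otimes I_r .
$$
The harmonic flow keeps $(c,W)$ fixed and moves $y$ by the exact flow-matching velocity of $y_t=(1-t)y_0+ty_1$. Here $y_0\sim\mathcal N(0,I)$ and $y_1\sim\mathcal N(0,e^{2A})$ are independent given $(c,W)$.

The flow has *cost* $S$ if $N\rho r\le S$, $\rho\ge\log^2S$, and a circuit of size at most $S$ multiplies $B_c$ and $B_c^\top$ by $r$ given $0/1$ vectors each. It has *strength* $\tau$ at $c$ if $\sqrt\rho\,\|B_c\|_{\rm op}\le\tau$.

With $C_t=(1-t)^2I+t^2e^{2A}$, Gaussian conditioning gives
$$
v_t(y)=\tfrac12\dot C_tC_t^{-1}y,\qquad \Phi(y,t,s)=C_s^{1/2}C_t^{-1/2}y,\qquad \ell=-\operatorname{tr}A. \tag{1}
$$
Thus $\ell=-r\langle W,B_c\rangle$ is linear in $W$.

**Proposition 1 (Cheap Sampling).** *Consider a harmonic flow of cost $S$ and a label with strength $\tau\le1/10$. Except with negligible probability over $W$, we have $\|A\|_{\rm op}\le3\tau$. On that event, circuits of size $\tilde O(S)$ compute $v_t$, $\Phi(\cdot,t,s)$ and their vector–Jacobian products in $(W,y)$, to any fixed inverse-polynomial accuracy on polynomially bounded inputs. This holds for all $t,s\in[0,1]$, including $s<t$.*

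### 3.2 What Counts as a Smooth Head?

**Definition 2 (Error, Bandwidth and Size).** A head is a square-integrable function $h(c,W,y_0)$ that is locally Lipschitz in $W$. For fixed $c$, let $h_j$ be its component of Hermite degree $j$ in $W$.

- Its *error* is given by $\operatorname{err}(c)^2=\mathbb E_{y_0}\operatorname{Var}_W(h-\ell)$.
- Its *bandwidth* $\Lambda(c)$ is the least integer $\Lambda\ge1$ with $\sum_{j>\Lambda}j\,\mathbb E[h_j^2]\le\Lambda$, or $\infty$ if there is none.
- It has *size* $T$ if a circuit of size $T$, given $c$, outputs $\nabla_Wh$ at a fresh Gaussian $(W,y_0)$, within Frobenius distance $S^{-3}$ and with probability at least $1-S^{-3}$.

The error forgives any offset that does not depend on $W$, so it is at most the usual root-mean-square error. If backpropagation through a network is stable at polylogarithmic precision, its size is at most its operation count and input dimension, up to logarithmic factors. The exact head $h=\ell$ has bandwidth $1$ and size $\tilde O(Sd)$.

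**Proposition 2 (Heads of Small Bandwidth).**

1. *A polynomial of degree $k\ge1$ in $W$ has $\Lambda\le k$.*
2. *If $h$ or $h-\ell$ is $K$-Lipschitz in $W$, then $\Lambda\le K^2+1$.*
3. *Let $h=\langle w,z_L\rangle$, where $z_0=W$ and $z_l=\sigma(Q_lz_{l-1}+\beta_l)$. The weights may depend arbitrarily on $(c,y_0)$. Suppose each derivative of $\sigma$ is bounded, and put $\Pi=\prod_l\max(1,s_1\|Q_l\|_{\rm op})$ with $s_1=\max(1,\|\sigma'\|_\infty)$. If $\|w\|\le S^{O(1)}$ and $L\Pi\le S^{o(1)}$ uniformly, then $\Lambda\le S^{o(1)}$.*

The polynomial readout in item 3 allows summing the outputs of a vectorized head.

### 3.3 From One Nat to the Exact Jacobian

Let $a\ge4$ be the absolute constant, fixed in Appendix A.3, that accounts for exact linear algebra.

**Theorem 1 (Likelihood–Jacobian Equivalence).** *For each $\alpha\in[0,1]$, the following are equivalent.*

- **(L)** *For every $\eta>0$, every harmonic flow of cost $S\ge Nd^a$ and strength $1/10$ at all labels has a head of size $T$ with $\operatorname{err}(c)\le1$ and $\Lambda(c)\le\Lambda$ for all $c$, where $T\Lambda=\tilde O(Sd^{\alpha+\eta})$.*
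- **(J)** *For every $\eta>0$, every family of $N\times n$ matrices of cost $S\ge Nn^a$ can be printed exactly in size $\tilde O(Sn^{\alpha+\eta})$.*

Both statements hold at $\alpha=1$. Hence any general polynomial saving from smooth likelihood distillation would give the same saving for exact Jacobians.

The difficult direction is from (L) to (J). The gradient of a smooth head gives a rough copy of $B_c$. We subtract this copy, rescale the residual, and treat it as a new flow. The residual may have a few dominant singular values, which would make that flow ill-conditioned. We remove them by a sketch, and compute the sketch through the same procedure at a smaller width. A constant number of widths suffices.

### 3.4 A Polynomial Gap on Typical Samples

We now draw the label uniformly, so that the flow is an unconditional generator of $(c,W,y)$.

**Assumption 1.** There are integers $k>u\ge2$ and a constant $\epsilon_0>0$ such that no circuits of size $O(n^{u+\epsilon_0})$ count the $k$-cliques of $u$-uniform hypergraphs on $n$ vertices.

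The input has $\Theta(n^u)$ bits, so this asks for a single polynomially superlinear lower bound. It holds if triangle counting needs size $n^{2+\epsilon_0}$. It also holds if $\mathrm{W}[1]\not\subseteq\mathrm{FPT}/\mathrm{poly}$.

**Theorem 2 (Polynomial Gap).** *Under Assumption 1, there are $\gamma>0$ and an infinite sequence of harmonic flows of cost $S\to\infty$ with these properties:*

1. *The label is a uniformly random bit string, and the strength is $S^{-\gamma}$ outside a negligible fraction of labels.*
2. *Every head of size at most $S^{1+\gamma}$ satisfies*
$$
\Lambda(c)\,\bigl(1+\operatorname{err}(c)^2\bigr)>S^{\gamma}
$$
*for at least 99% of labels.*

In particular, a head of this size with bandwidth $S^{o(1)}$ errs by at least $S^{\gamma/2-o(1)}$ nats. By Proposition 1, the same flows can be sampled and inverted in size $\tilde O(S)$.

**Remark 1.** An unconditional Theorem 2 would be a circuit lower bound. Printing a family from a description of its circuit is a randomized polynomial-time task. If it had circuits of almost linear size, every harmonic flow would have an exact head of size $S^{1+o(1)}$.

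**Remark 2.** The hyperclique hypothesis, which asserted that $n^{k-o(1)}$ time is necessary for $u\ge3$, has been refuted (Fischer, 2026; Alman et al., 2026). Assumption 1 only asks that the exponent exceed $u$ for one pair $(k,u)$. For $u=3$, a recent upper bound on the exponent is $k-0.1597\lfloor k/4\rfloor$ (arXiv:2612.27091).

### 3.5 An Unconditional Gap for Networks with Pair Features

In a *broadcast network*, each token sees its own coordinates and the features of the pairs containing it. In each layer it publishes a fixed-length message, an arbitrary function of these data and of earlier messages. A head's output is a function of the messages. The *traffic* is the number of bits published per token, which is at most width times depth times precision. This model contains pair-biased attention and message passing with edge states, but excludes triangle updates.

**Theorem 3 (Pair-Feature Networks).** *There is $\delta_0>0$ such that, for integers $1\le\lambda\le n$, some flow of the form (1) has the following properties. It has $2n$ tokens, uniformly random pair features and $d=O(\lambda n)$ moving coordinates.*

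1. *With probability $1-O(e^{-n})$, a broadcast network of traffic $O(\lambda\log^2n)$ computes its velocity and flow maps to inverse-polynomial accuracy.*
2. *Every broadcast network that estimates $\ell$ within $\lambda$ nats with probability at least $1-\delta_0$ has traffic $\Omega(n)$.*

The lower bound is tight, since traffic $O(n)$ suffices to publish all the features.

## 4 Discussion

A likelihood objective can have the correct population optimum while no small smooth head comes near it. For harmonic flows the teacher is exact, the transport is well conditioned, and the log-density change is linear in the continuous variables. A guarantee of cheap likelihood distillation must therefore use further structure of the target or the generator, such as locality.

**Limitations.** The hard flows are constructed, and we make no claim about the molecular benchmarks of OuYang et al. Theorems 1 and 2 do not exclude small heads of large bandwidth, such as some ReLU networks with large Lipschitz constants. Theorem 1 equates two exponents without determining them. In Theorem 2, the flows are not explicit and $\gamma$ may be very small. Theorem 3 needs quadratically many pair features, so it does not cover a transformer that reads coordinates alone.

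# Appendix

**Notation and Terminology.** For matrices, $\|\cdot\|$ is the operator norm. A *sign matrix* has independent uniform $\pm1$ entries. The constants $C,C_0,c_1$ are absolute.

## A Likelihoods and Jacobians: Proofs

**Outline of the proof.** Lemma 1 turns a head into an estimate of $B_c$. Proposition 3 turns such estimates into an exact matrix, which gives Theorem 1. For Theorem 2, we run this reduction on random labels and iterate it to contract any fixed tensor network.

### A.1 Proof of Proposition 1

Write $B_c=UU^\top B_c$, where $U$ has at most $\rho$ orthonormal columns. Then $W^\top U$ is standard Gaussian with at most $\rho$ rows and columns. Its norm is at most $3\sqrt\rho$ with probability at least $1-e^{-\rho/2}$, and then $\|A\|\le3\tau\le0.3$.

On the disc $|z|\le3/4$ we have $|\operatorname{Im}2z|\le3/2<\pi/2$. The real part of $(1-t)^2+t^2e^{2z}$ is therefore bounded below by a positive constant, uniformly in $t$. Hence the scalar functions defining $v_t$ and $\Phi$ in (1) are analytic and uniformly bounded on this disc. Taylor polynomials of degree $O(\log S)$ approximate the matrix functions, and their derivatives in $A$, to the required accuracy.

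View $y$ as a $\rho\times r$ matrix. Then $Ay=\frac12\bigl(W^\top(B_cy)+B_c^\top(Wy)\bigr)$, which costs $\tilde O(S)$. A vector–Jacobian product in $W$ is a sum of polylogarithmically many matrices $(B_c\xi)\zeta^\top$ with $\xi,\zeta\in\mathbb R^{\rho\times r}$. Each also costs $\tilde O(S)$. ∎

### A.2 Gradients of Smooth Heads

We use the Hermite identity
$$
\mathbb E\|\nabla_W^mf\|_F^2=\sum_j j(j-1)\cdots(j-m+1)\,\mathbb E[f_j^2]. \tag{2}
$$

**Lemma 1.** *If $\Lambda(c)<\infty$, then*
$$
\|\mathbb E\nabla_Wh+rB_c\|_F\le\operatorname{err}(c),\qquad
\mathbb E\|\nabla_Wh+rB_c\|_F^2\le\Lambda(c)\bigl(1+\operatorname{err}(c)^2\bigr).
$$

*Proof.* Put $f=h-\ell$, so that $\nabla_Wf=\nabla_Wh+rB_c$ and $\sum_{j\ge1}\mathbb E[f_j^2]=\operatorname{err}(c)^2$. For fixed $y_0$, the mean gradient is the coefficient of $f_1$. Jensen's inequality gives the first bound. For the second, split (2) with $m=1$ at $j=\Lambda(c)$, and use $f_j=h_j$ for $j\ge2$. ∎

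*Proof of Proposition 2.* Item 1 is immediate. Item 2 follows from (2), since $\sum_{j\ge2}j\,\mathbb E[h_j^2]\le K^2$.

For item 3, view $\nabla^mz_l$ as a linear map from $m$-tensors, with the Frobenius norm, to vectors. Faà di Bruno's formula has one term for each partition $\mathcal P$ of $\{1,\dots,m\}$. Up to a permutation of factors, this term applies $\bigotimes_{I\in\mathcal P}Q_l\nabla^{|I|}z_{l-1}$, restricts to the diagonal, and multiplies coordinatewise by $\sigma^{(|\mathcal P|)}$. Restriction to the diagonal has norm one.

Let $\Pi_l$ be the product of the first $l$ factors of $\Pi$, and let $\mu_l(m)=\|\nabla^mz_l\|/\Pi_l^m$. Then
$$
\mu_l(m)\le\mu_{l-1}(m)+O_m(1)\sum_{|\mathcal P|\ge2}\ \prod_{I\in\mathcal P}\mu_{l-1}(|I|).
$$
Induction on $m$ gives $\mu_l(m)=O_m(L^{m-1})$. Therefore $\|\nabla^mh\|_F=O_m(\|w\|(L\Pi)^m)$. For $\Lambda\ge2m$, (2) yields
$$
\sum_{j>\Lambda}j\,\mathbb E[h_j^2]\le(2/\Lambda)^{m-1}\,\mathbb E\|\nabla^mh\|_F^2 .
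$$
The right side is at most $\Lambda$ for some $\Lambda\le S^{O(1/m)+o(1)}$. Since $m$ is arbitrary, the claim follows. ∎

### A.3 Exact Recovery from Rough Estimates

**Lemma 2 (Sketching).** *Fix a matrix $E$. Let $G$ be a sign matrix with $\kappa$ rows, and let $P$ be the orthogonal projection onto the row space of $GE$. With probability $1-O(e^{-\Omega(\kappa)})$,*
$$
\tfrac12\sqrt\kappa\,\|E\|_F\le\|GE\|_F\le2\sqrt\kappa\,\|E\|_F,\qquad
\|E(I-P)\|\le C\|E\|_F/\sqrt\kappa .
$$

*Proof.* We use three published facts.

- For a sign vector $g$, $\Pr(|g^\top Qg-\operatorname{tr}Q|>t)\le2\exp\bigl(-\Omega(\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\})\bigr)$ (Rudelson and Vershynin, 2013, Theorem 1.1).
- For fixed $E'$, $\|GE'\|=O(\|E'\|_F+\sqrt\kappa\|E'\|)$ with probability at least $1-2e^{-\kappa}$ (same paper, Theorem 3.2).
- If $U$ has at most $c_1\kappa$ orthonormal columns, the least singular value of $GU$ is at least $\sqrt\kappa/2$ with probability $1-2e^{-\Omega(\kappa)}$ (Vershynin, 2018, Theorem 4.6.1).

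The first fact, with $Q=I_\kappa\otimes EE^\top$, gives the Frobenius bounds.

Let $U$ hold the top $\min(\lfloor c_1\kappa\rfloor,\operatorname{rank}E)$ left singular vectors of $E$. Put $E'=E-UU^\top E$, so that $\|E'\|\le\|E\|_F/\sqrt{c_1\kappa}$. The matrix $R=U(GU)^+$ satisfies $RGU=U$ and $\|R\|\le2/\sqrt\kappa$. Since $GE(I-P)=0$,
$$
E(I-P)=(E-RGE)(I-P)=(E'-RGE')(I-P).
$$
The second fact gives $\|GE'\|=O(\|E\|_F)$, which completes the proof. ∎

If $Z=GE$, then $EP=(EZ^\top)(Z^+)^\top$. Suppose $E$ has at most $N$ rows, $Z$ has at most $\rho$ rows and columns, and entries have $O(\log S)$ bits. Exact Gaussian elimination then computes $EP$ from $Z$ and $EZ^\top$ in size $\tilde O(N\rho^a)$, for an absolute constant $a$. We fix such an $a\ge4$.

Given $b$, call a matrix $F$ with $\rho$ columns *flat* if $\|F\|_F\le1$ and $\sqrt\rho\,\|F\|\le C_0\sqrt b$.

**Proposition 3 (Recovery).** *Let $(M_c)$ be an integer family with $n\le N$ and cost $S\ge Nn^a$. Let $b$ and $\varepsilon$ be powers of two with $\log^2S\le b\le S$, $\log n=O(\log b)$ and $1/S\le\varepsilon\le1/32$. There is a circuit of size $\tilde O(Sb^a)$, making $\bigl(2+\log S/\log(1/\varepsilon)\bigr)^{O(1)}$ oracle calls, with these properties:*

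1. *Each query is a matrix $F$ of one of $O(1)$ shapes, with at most $N$ rows and $\rho\in[b^2,nb]$ columns. It is specified by $c$ and $\tilde O(N\rho)$ further bits, from which a product with $F$ or $F^\top$ costs $\tilde O(Sb)$.*
2. *Whatever the oracle answers, all queries are flat except with negligible probability.*
3. *Except with negligible probability, either the output is $M_c$ or some answer $\hat F$ has $\|\hat F-F\|_F>\varepsilon$.*

*Proof.* We define a procedure that computes $KY$, where $K\in\{M_c,M_c^\top\}$ and $Y$ has $\rho=b^j$ columns of $O(\log S)$-bit integers. It stores an approximation $X$. The symbol $E$ always denotes the current residual $KY-X$, which is never formed.

> **Algorithm 1.** $\mathrm{Mult}_j(K,Y)$
>
> If $j=1$, return $KY$ using $b$ direct products. Otherwise set $X=0$, and let $\delta=S^{O(1)}$ be a power of two that bounds $\|KY\|_F$ a priori. While $\delta\ge1/2$:
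>
> 1. Draw a sign matrix $G$ with $\rho/b$ rows. Compute $Z=GE=(K^\top G^\top)^\top Y-GX$ using $\mathrm{Mult}_{j-1}$. Abort if $\|Z\|_F>2\delta\sqrt{\rho/b}$.
> 2. Compute $EZ^\top=K(YZ^\top)-XZ^\top$ using $\mathrm{Mult}_{j-1}$, after scaling to integers. Add $EP$ to $X$, where $P$ projects onto the row space of $Z$.
> 3. Query $F=E/(8\delta)$. Abort if $\|\hat F\|_F>2$. Add $8\delta\hat F$ to $X$, and replace $\delta$ by $16\varepsilon\delta$.
>
> Round $X$ to integers. Check that $X\xi=K(Y\xi)$ for $\lceil\log^2S\rceil$ random $0/1$ vectors $\xi$. Return $X$ if all checks pass, and abort otherwise.

After each update, $X$ is rounded to a dyadic grid with $O(\log S)$ bits. We take the grid fine enough that rounding moves $X$ by at most $\varepsilon/(2\rho)\le\varepsilon\delta/\rho$ in Frobenius norm. An abort is global, and all later queries are set to zero.

We run $\mathrm{Mult}_J(M_c,[I_n\ 0])$, where $J\ge1$ is minimal with $b^J\ge n$. Thus $J=O(1)$.

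*Cost.* Bit lengths grow by a constant factor per level, so they remain $O(\log S)$. Each loop has a fixed number of rounds, which is $O(1+\log S/\log(1/\varepsilon))$. Each round makes two recursive calls and one query. This gives the stated number of queries.

Direct products cost $\tilde O(Sb)$ in total, and the remaining work costs $\tilde O(N(nb)^a)=\tilde O(Sb^a)$. For given $j$ and choice of $K$, a query is specified by $(c,Y,X,\delta)$. This proves item 1.

*Flatness.* The final check accepts a wrong product with negligible probability (Freivalds, 1977). We may therefore assume that every recursive call is correct or aborts. Each $G$ is independent of the current $E$ and has $\rho/b\ge\log^2S$ rows. We may thus also assume that the conclusion of Lemma 2 holds in every round.

If step 1 does not abort, then $\|E\|_F\le4\delta$. Step 2 replaces $E$ by $E(I-P)$, up to rounding. Afterwards,
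$$
\|E\|_F\le5\delta,\qquad \|E\|\le4C\delta\sqrt{b/\rho}+\delta/\rho .
$$
So $F$ is flat for a suitable $C_0$, which proves item 2.

*Correctness.* Suppose all answers are within $\varepsilon$. We claim that $\|E\|_F\le\delta$ at the start of each round. This holds initially. If it holds in a given round, then step 1 does not abort, and neither does step 3 because $\|\hat F\|_F\le1+\varepsilon$. After step 3, the residual has Frobenius norm at most $8\delta\varepsilon+\varepsilon\delta\le16\varepsilon\delta$, which proves the claim.

At termination $\|E\|_F<1/2$, so rounding returns $KY$. Induction on $j$ proves item 3. ∎

### A.4 Proof of Theorem 1

**(J) implies (L).** The family $(B_c)$ has cost $S\ge N\rho^a$, so it can be printed in size $\tilde O(Sd^{\alpha+\eta})$. This gives the head $h=\ell$, whose error is $0$ and whose bandwidth is $1$.

**(L) implies (J).** By rescaling and transposing, assume that $M_c$ is integral and $n\le N$. Fix a small $\eta>0$. Apply Proposition 3 with $\varepsilon=1/32$, and with $b$ the least power of two above $\max(n^\eta,\log^2S)$. There are polylogarithmically many oracle calls.

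For each $j\ge2$ and each choice of $K$, define a harmonic flow. Its labels are the descriptions $(c,Y,X,\delta)$ of flat queries $F$, and
$$
B=F/b,\qquad r=100b .
$$
Its strength is $C_0/\sqrt b\le1/10$, and $d\le100nb^2$. By item 1, it has a cost $S'=\tilde O(Sb^{2a})$, which we may take to be at least $Nd^a$. Statement (L) supplies a head with $T\Lambda=\tilde O(Sn^{\alpha+O(\eta)})$.

By Lemma 1, a gradient sample has mean within $1$ of $-100F$ and total variance at most $2\Lambda$. By Chebyshev's inequality, an average of $10^5\Lambda$ computed samples lies within $1.02$ of $-100F$ with probability at least $0.8$. Here the sampler's failures contribute $o(1)$, because $\Lambda=o(S'^3)$.

Form $\lceil\log^2S\rceil$ independent averages, and select one that lies within $2.04$ of more than half of them. Except with negligible probability, such an average exists and lies within $3.06$ of $-100F$. Dividing by $-100$ answers the query to accuracy $0.0306<1/32$.

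Each call costs $\tilde O(T\Lambda)$. The circuit therefore prints $M_c$ in size $\tilde O(Sn^{\alpha+O(\eta)})$. Since $\eta$ is arbitrary, (J) follows. ∎

### A.5 Proof of Theorem 2

Suppose that the conclusion is false. By passing to subsequences, we obtain the following statement.

> **(∗)** For every $\gamma>0$ and every sequence of harmonic flows satisfying item 1 of Theorem 2, all but finitely many members have a head of size $S^{1+\gamma}$ with $\Lambda(c)(1+\operatorname{err}(c)^2)\le S^\gamma$ on more than 1% of labels.

**Lemma 3 (Printing on Random Labels).** *Assume (∗). Let $(M_\theta)$ be an integer family whose label $\theta$ is a uniform bit string, with $n\le N$ and cost $S$ satisfying $Nn^a\le S\le n^{O(1)}$. For every $\eta\in(0,1)$, a circuit of size $O(Sn^{(a+2)\eta})$ prints $M_\theta$ with probability $1-o(1)$ over $\theta$ and its coins.*

*Proof.* Apply Proposition 3 with $b\in[n^\eta,2n^\eta]$ and $\varepsilon=1/b$. The number of oracle calls is at most a constant $\nu$. Let $T_0=\tilde O(Sb^a)$ bound the number of other gates, with $T_0\ge Sb^4$. Choose $\gamma>0$ so small that, for large $n$,
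$$
T_0^{(1+\gamma)^\nu}\le T_0n^\eta,\qquad (T_0n)^\gamma\le b^{1/4}. \tag{3}
$$
We implement the calls in order. Let $T_i$ bound the size once $i$ calls are implemented. We show inductively that $T_i=\tilde O(T_{i-1}^{1+\gamma})$, and that call $i$ has accuracy $\varepsilon$ with probability $1-o(1)$.

*The flow.* Let $c$ consist of $\theta$ and all coins used before call $i$. This is a uniform bit string. It determines the query $F_c$, which is flat except with negligible probability. Take $g=\lceil\log S\rceil$ independent such strings as the label of a harmonic flow with
$$
B=b^{-1}\operatorname{diag}(F_{c_1},\dots,F_{c_g}),\qquad r=b^3 .
$$
The description of each query is computed once and reused for all $r$ products. The flow therefore has cost $S'=\tilde O(T_{i-1}+rSb)=\tilde O(T_{i-1})$, which is at most $T_0n$. By (3), its strength is $C_0\sqrt{g/b}\le b^{-1/4}\le S'^{-\gamma}$ outside a negligible fraction of labels. Hence (∗) applies.

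*A weak oracle.* By Lemma 1 and Markov's inequality, one computed gradient lies within $3S'^{\gamma/2}$ of $-rB$ with probability at least $1/200$. On this event, dividing by $-b^2$ estimates every diagonal block $F_{c_l}$ within $1/(4b)$. Let $I$ be the indicator of this event.

*Amplification.* The centered variables $\mathbb E[I\mid c_l]-\mathbb EI$ are orthogonal projections of $I$ onto mutually orthogonal subspaces. Their variances therefore sum to at most $1$, and some position $l$ has variance at most $1/g$. By Chebyshev's inequality, $\mathbb E[I\mid c_l]\ge1/400$ outside an $O(1/g)$ fraction of values of $c_l$.

Given $c$, place it at position $l$. Run the weak oracle $\lceil\log^2S\rceil$ times, with fresh strings at the other positions. With probability $1-o(1)$, one candidate is within $1/(4b)$ of $F_c$.

Draw a fresh sign matrix $G$ with $\lceil\log^2S\rceil$ rows, compute $GF_c$ by direct products, and select the candidate minimizing $\|G\hat F-GF_c\|_F$. By Lemma 2, its error is at most four times the best error, hence at most $1/b$.

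This implementation has size $\tilde O(S'^{1+\gamma})$, which completes the induction. By (3), the final size is $\tilde O(T_0n^\eta)$. A union bound over the $\nu$ calls and item 3 of Proposition 3 finish the proof. ∎

A *tensor network* is a fixed loopless multigraph without isolated vertices. Each edge carries an index in $\{1,\dots,q\}$. Each vertex $v$ carries a tensor $V_v$, indexed by its edges, whose entries are $O(\log q)$-bit integers. The value $\mathcal Z$ is the sum, over all assignments of edge indices, of the product of the tensor entries. The *environment* of $v$ is $\partial\mathcal Z/\partial V_v$.

**Lemma 4 (Contraction).** *Assume (∗). For every tensor network with degrees at most $\Delta$ and every $\eta>0$, all environments can be computed on every input in size $O(q^{\Delta+a+\eta})$.*

*Proof.* We induct on $\sum_v(\deg v-1)$. If this is zero, the graph is a matching and direct computation suffices.

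Otherwise, let $v$ be any vertex of degree at least two. Split it into a leaf $v'$, which takes one of its edges, and a vertex $v''$, which takes the others. This lowers the induction parameter by one.

Let $\theta=(V_w)_{w\ne v}$, and view the environment of $v$ as a $q^{\deg v-1}\times q$ matrix $M_\theta$. In the split network, $M_\theta y$ is the environment of $v''$ when $V_{v'}=y$. Likewise, $M_\theta^\top y'$ is the environment of $v'$ when $V_{v''}=y'$. By induction, $(M_\theta)$ has cost $O(q^{\Delta+a+\eta/2})$.

Choose $p=O(\log q)$ so that all entries of $M_\theta$, on the inputs under consideration, are below $2^{p-1}$ in absolute value. Apply Lemma 3 with parameter $\eta/(2a+4)$, taking $\eta<1$ without loss of generality. It prints $M_\theta$ in size $O(q^{\Delta+a+\eta})$, with probability $1-o(1)$, when the entries of $\theta$ are uniform in $\{0,\dots,2^p-1\}$.

For an arbitrary input, write $V_w\equiv V_w^0+V_w^1\pmod{2^p}$, with the $V_w^0$ independent and uniform. By multilinearity, $M_\theta$ is congruent to the sum of $M_{\theta'}$ over the constantly many choices $\theta'$ of one summand per vertex. Each $\theta'$ is uniform. A union bound shows that we recover $M_\theta$ modulo $2^p$, and hence exactly, with probability $1-o(1)$.

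It remains to treat a leaf $v$ with neighbor $w$. Let $e_1$ be the first basis vector.

- If $\deg w\ge2$, set $V_v=e_1$. The environment of $w$ then has the form $e_1\otimes R$. Entry $i$ of the environment of $v$ is $\langle V_w(i,\cdot),R\rangle$.
- If $w$ is a leaf, the environment of $v$ is $V_w$ times the value of $\mathcal Z$ at $V_v=V_w=e_1$. That value is $\langle V_x,\partial\mathcal Z/\partial V_x\rangle$ for any vertex $x$ of degree at least two. ∎

*Completing the proof.* Fix $k>u\ge2$ and a large integer $t$. Write each vertex of the input hypergraph with $t$ digits in base $q=\lceil n^{1/t}\rceil$, and introduce $k$ vertex variables.

For each $u$-subset of the variables, take a copy of the symmetric adjacency tensor. It has $ut$ indices and vanishes on repeated or unused vertices. For each digit of each variable, join its $\binom{k-1}{u-1}$ occurrences to a tensor that enforces their equality.

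The value of this network is $k!$ times the number of $k$-cliques. For large $t$, its maximum degree is $ut$. Lemma 4 therefore computes the count in size
$$
O(q^{ut+a+1})=O\bigl(n^{u+(a+1)/t}\bigr).
$$
Since $k$, $u$ and $t$ are arbitrary, this contradicts Assumption 1. ∎

### A.6 Proof of Theorem 3

Chakrabarti and Regev (2012) prove that Gap-Hamming is hard under the uniform distribution. Their result implies the following for some $\delta_0>0$. If two parties hold independent uniform sign vectors of length $m$, then estimating the inner product within $\sqrt m$ with probability at least $1-\delta_0$ requires $\Omega(m)$ bits of communication.

Split the tokens into two groups of $n$. The pair features within the groups are independent $n\times n$ sign matrices $R_1$ and $R_2$. With probability $1-O(e^{-n})$, both have norm at most $C\sqrt n$. Put $b_0=\lceil4C^2\rceil$, and use (1) with
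$$
A=\frac{R_1R_2+R_2^\top R_1^\top}{2b_0n}\otimes I_{b_0\lambda},\qquad\text{so that}\qquad
\ell=-\frac\lambda n\,\langle R_1^\top,R_2\rangle .
$$
Token $i$ of the first group holds row $i$ of $y\in\mathbb R^{n\times b_0\lambda}$.

On the event above, $\|A\|\le1/4$. As in Appendix A.1, $O(\log n)$ products with $A$ evaluate the velocity and the flow maps. Each product takes $O(1)$ layers, in which every token publishes $O(\lambda)$ numbers of $O(\log n)$ bits. This proves item 1.

For item 2, let one party simulate each group, with $y_0$ as public randomness. A network of traffic $T$ gives a protocol using $2nT$ bits. An estimate of $\ell$ within $\lambda$ estimates an inner product of length $n^2$ within $n$. Hence $2nT=\Omega(n^2)$. ∎

## B Expanded Discussion of Related Works

**Hardness of Derivative Computations.** The closest predecessors are Martens et al. (2012) and Musco et al. (2018). The former obtain a superlinear lower bound for exact Hessian diagonals in bounded-depth arithmetic circuits. The latter's reduction must resolve the contribution of a single triangle. Our reduction tolerates errors of a nat or more, and Theorem 2 survives even if matrix multiplication has exponent two.

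The idea that repeated differentiation encodes hard counting problems goes back to Valiant (1982). Brand et al. (2026) use graph tensors to show that a different closure property, submultiplicativity of circuit size, would cause a collapse. Lemma 4 is in the same spirit.

**Tools.** Iterative refinement is classical in numerical linear algebra. Lemma 2 is the range-finder argument of Halko et al. (2011). Deflation before trace estimation is used by Musco et al. (2018) and Meyer et al. (2021). Lemma 3 adapts Yao's (1982) hardness amplification, and Lemma 4 uses the random self-reduction of Blum et al. (1993). The new step is Algorithm 1, which makes every residual a well-conditioned flow while obtaining its deflation from the same likelihood oracle.

**Communication Bounds for Architectures.** Theorem 3 applies the Chakrabarti–Regev bound through a standard two-party simulation. Such simulations appear in Drucker et al. (2014) for broadcast networks and in Sanford et al. (2023) for attention.
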